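\documentclass{amsart}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\est}{\hat{\theta}}
\newcommand{\lown}{\hat{\theta}_{*n}}
\newcommand{\var}{\mathrm{Var}}

\title[A recursive proof of the error bound for imprecise Monte Carlo]
{A short recursive proof of the sub-Gaussian error bound for imprecise
Monte Carlo estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We give a short, self-contained proof of Troffaes's bound on the error of a
  lower envelope of sub-Gaussian estimators in terms of the Talagrand
  functional. The original proof passes to the supremum of an empirical process
  and then quotes the generic chaining inequality. We replace both steps by one
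  recursion, which rests on the fact that a minimum can be taken cell by cell.
  The universal constant comes out as $14$. We prove the bound on the mean
  error under the original hypotheses. For the tail bound, we also assume a
  one-point condition that the original proof uses but its statement omits.
  We show by example that the tail bound is false without it.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A lower prevision is the minimum $\theta_*$ of a family of expectations.
A common way to estimate it is to replace each expectation by a mean over $n$
samples, and to report the minimum $\lown(X)$ of these means.
The error of this estimator has been studied in two ways.

One approach is qualitative. Troffaes \cite[Theorem~6]{troffaes} proved
consistency under a \emph{Glivenko-Cantelli condition}. Decadt, de Cooman and
De Bock \cite{decadt} extended this to strong consistency, and to estimators
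that need not be measurable.

The other approach is quantitative. The main bound of Troffaes
\cite[Theorem~9]{troffaes} asserts that there is a universal constant $L$ such
that, for \emph{sub-Gaussian} estimators and all $u>0$,
\begin{align}
  \label{eq:tail}
  P\bigl(|\lown(X)-\theta_*|>u(\sigma_1+\gamma)\bigr)
  &\le L\exp(-nu^2/2),
  \\
  \label{eq:mean}
  E\bigl(|\lown(X)-\theta_*|\bigr)
  &\le L(\sigma_1+\gamma)/\sqrt{n}.
\end{align}
Here $\sigma_1$ is the minimal standard deviation and $\gamma$ is the Talagrand
functional, both defined below. His proof bounds the error by the supremum of
a process, and takes the estimate for that supremum from Talagrand's generic
chaining \cite[Section~2.2]{talagrand2014}. Short versions of the chaining
argument can be found in \cite{borst,chu,contal}.

Our main purpose is to prove these bounds directly. For a finite parameter
set, Troffaes \cite[Theorem~4]{troffaes} needs only Boole's inequality. We show
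that this simple argument can be repeated inside every cell of a partition,
provided that the error over a cell is measured relative to the error at one of
its points. The theorem then reduces to the recursion
$p_k\le 2q^{2^k}+p_{k+1}$, which is solved in one line. No result about
suprema of stochastic processes is invoked.

We also have to correct the statement. In \cite{troffaes}, `sub-Gaussian' is
defined by a condition on increments only, but the proof additionally applies
a Gaussian tail bound to the estimator of minimal variance. That bound holds in
the Gaussian case which motivates the theorem. It does not follow from the
increment condition, and neither does \eqref{eq:tail}. We therefore prove
\eqref{eq:mean} exactly as stated, and \eqref{eq:tail} under a weak form of
the assumption that the original proof uses. Both follow from a tail bound
that needs the increment condition alone.

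Section~\ref{sec:estimation} contains the proof, its consequences for
consistency, and the counterexample. Section~\ref{sec:comparison} compares the
proof with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Lower Envelopes of Estimators}
\label{sec:estimation}

\subsection{Estimating the Minimum of a Function}

We use the setting of \cite{troffaes}. Let $X=(X_1,X_2,\dots)$ be an i.i.d.\
sequence with values in $\mathcal{X}$. Let $\T$ be a non-empty compact subset
of a Euclidean space, and let $\T'$ be a countable dense subset of $\T$. Let
$\est\colon\mathcal{X}\times\T\to\reals$ be measurable in its first argument
and continuous in its second. Each $\est(X_1,t)$ has mean $\theta(t)$ and
finite variance, and $\theta$ has a minimum $\theta_*$ over $\T$. Put
\begin{gather*}
  \est_n(X,t)\coloneqq\frac1n\sum_{i=1}^n\est(X_i,t),
  \qquad
  Z_n(t)\coloneqq\est_n(X,t)-\theta(t),
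  \\
  \lown(X)\coloneqq\min_{t\in\T}\est_n(X,t)=\inf_{t\in\T'}\est_n(X,t),
  \\
  d_n(s,t)^2\coloneqq\var(Z_n(s)-Z_n(t)),
  \qquad
  \sigma_n^2\coloneqq\inf_{t\in\T'}\var(Z_n(t)).
\end{gather*}
Variances of independent variables add, so $d_n=d_1/\sqrt n$ and
$\sigma_n=\sigma_1/\sqrt n$. We write $\Delta(A)$ for the $d_1$-diameter of a
set $A$, and we read $\exp(-v^2/0)$ as $0$ when $v>0$.

\begin{definition}\cite{troffaes}
  The estimator $\est_n$ is \emph{sub-Gaussian} if, for all $s,t\in\T$ and
  $v>0$,
  \begin{equation}\label{eq:increment}
    P(|Z_n(s)-Z_n(t)|\ge v)\le 2\exp\left(-\frac{v^2}{2d_n(s,t)^2}\right).
  \end{equation}
\end{definition}

\begin{definition}\cite{talagrand2014}
  Partitions $\A_0,\A_1,\dots$ of $\T'$ form an \emph{admissible sequence} if
  $\A_0=\{\T'\}$, each partition refines the previous one, and $\A_k$ has at
  most $2^{2^k}$ cells. Let $A_k(t)$ be the cell of $\A_k$ that contains $t$.
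  The \emph{Talagrand functional} is the following infimum over admissible
  sequences:
  \begin{equation}
    \gamma=\gamma_2(\T',d_1)\coloneqq
    \inf_{(\A_k)}\sup_{t\in\T'}\sum_{k=0}^\infty 2^{k/2}\Delta(A_k(t)).
  \end{equation}
\end{definition}

We need just one property of lower envelopes. If $(x_i)$ and $(y_i)$ are
families of real numbers that are bounded below, and $z\in\reals$, then
\begin{equation}\label{eq:envelope}
  \Bigl|\inf_i x_i-\inf_i y_i-z\Bigr|\le\sup_i|x_i-y_i-z|.
\end{equation}
To see this, call the right hand side $c$, and take infima in
$y_i+z-c\le x_i\le y_i+z+c$.

\subsection{Finite Case}

For a finite non-empty set $A\subseteq\T'$, the error of the lower envelope
over $A$ is
\begin{equation}
  R(A)\coloneqq\min_{t\in A}\est_n(X,t)-\min_{t\in A}\theta(t).
\end{equation}
This error need not be small when $A$ has small diameter, because the
estimators in $A$ can share a large common error. We therefore subtract
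$Z_n(a)$ for some $a\in A$. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:finite}
  Let $\est_n$ be sub-Gaussian, and let $\gamma<\Gamma<\infty$. For every
  finite $F\subseteq\T'$, every $s\in F$ and every $u>0$,
  \begin{equation}
    P(|R(F)-Z_n(s)|>u\Gamma)\le 12\exp(-nu^2/2).
  \end{equation}
\end{lemma}
\begin{proof}
  Put $q\coloneqq4\exp(-nu^2/2)$. The claimed bound is $3q$, so we may assume
  that $3q\le1$. Take an admissible sequence whose sums are at most $\Gamma$,
  and restrict its partitions to $F$, dropping empty cells. For $A\in\A_k$, let
  \[
    g_k(A)\coloneqq\max_{t\in A}\sum_{j\ge k}2^{j/2}\Delta(A_j(t)),
  \]
  and let
  \[
    p_k\coloneqq\sum_{A\in\A_k}\max_{a\in A}
    P\bigl(|R(A)-Z_n(a)|>ug_k(A)\bigr).
  \]
  Since $\A_0=\{F\}$ and $g_0(F)\le\Gamma$, it is enough to prove $p_0\le3q$.

  Let $a\in A\in\A_k$. Split $A$ into its cells $B\in\A_{k+1}$, and pick any
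  point $b$ in each $B$. A minimum over $A$ is the minimum of the minima over
  these cells, so \eqref{eq:envelope} gives
  \[
    |R(A)-Z_n(a)|\le\max_B\bigl(|Z_n(b)-Z_n(a)|+|R(B)-Z_n(b)|\bigr).
  \]
  Also, $g_k(A)\ge2^{k/2}\Delta(A)+g_{k+1}(B)$ for each $B$. Hence, if
  $|R(A)-Z_n(a)|>ug_k(A)$, then for some $B$,
  \[
    |Z_n(b)-Z_n(a)|>u2^{k/2}\Delta(A)
    \quad\text{or}\quad
    |R(B)-Z_n(b)|>ug_{k+1}(B).
  \]
  As $d_n(a,b)\le\Delta(A)/\sqrt n$, the first event has probability at most
  $2\exp(-2^knu^2/2)$ by \eqref{eq:increment}; it is null if $d_n(a,b)=0$.
  There are at most $4^{2^k}$ cells in $\A_{k+1}$. Applying Boole's inequality
  and summing over $A$, we get
  \begin{equation}\label{eq:recursion}
    p_k\le2q^{2^k}+p_{k+1}.
  \end{equation}

  For large $k$, every $A\in\A_k$ has diameter zero, because
  $\Delta(A)\le2^{-k/2}\Gamma$ and $F$ is finite. Then $R(A)=Z_n(a)$ almost
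  surely, and $p_k=0$. Downward induction now gives $p_k\le3q^{2^k}$ for all
  $k$, because $2x+3x^2\le3x$ for $x=q^{2^k}\le1/3$.
\end{proof}

\subsection{Error Bounds}

The general case follows by letting $F$ increase to $\T'$. For this we need
$\inf_{\T'}\theta=\theta_*$, which is used without comment in \cite{troffaes}.
The next lemma supplies it, and can be skipped when $\theta$ is known to be
continuous.

\begin{lemma}\label{lem:dense}
  If $\gamma<\infty$ and $t_j\in\T'$ converges to $t\in\T$, then
  $\theta(t_j)\to\theta(t)$.
\end{lemma}
\begin{proof}
  The variables $D_j\coloneqq\est(X_1,t_j)-\est(X_1,t)$ tend to zero pointwise.
  They have means $\mu_j=\theta(t_j)-\theta(t)$, and standard deviations at most
  $c\coloneqq\gamma+d_1(t_1,t)$, since $\Delta(\T')\le\gamma$. Fix $\epsilon>0$,
  and let $G_j\coloneqq\{|D_j|\le\epsilon\}$. By the Cauchy-Schwarz inequality,
  \[
    |\mu_j|P(G_j)
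    =\bigl|E(D_j1_{G_j})+E((D_j-\mu_j)1_{G_j^c})\bigr|
    \le\epsilon+c\sqrt{1-P(G_j)}.
  \]
  As $P(G_j)\to1$, we have $\limsup_j|\mu_j|\le\epsilon$.
\end{proof}

\begin{theorem}\label{thm:main}
  Let $\est_n$ be sub-Gaussian. Then, for all $s\in\T$ and $u>0$,
  \begin{align}
    \label{eq:main:relative}
    P\bigl(|\lown(X)-\theta_*-Z_n(s)|>u\gamma\bigr)&\le12\exp(-nu^2/2),
    \\
    \label{eq:main:mean}
    E\bigl(|\lown(X)-\theta_*|\bigr)&\le(\sigma_1+3\gamma)/\sqrt n.
  \end{align}
  If, in addition,
  \begin{equation}\label{eq:onepoint}
    \inf_{s\in\T}P(|Z_n(s)|>v)\le2\exp\left(-\frac{v^2}{2\sigma_n^2}\right)
    \quad\text{for all }v>0,
  \end{equation}
  then, for all $u>0$,
  \begin{equation}\label{eq:main:tail}
    P\bigl(|\lown(X)-\theta_*|>u(\sigma_1+\gamma)\bigr)\le14\exp(-nu^2/2).
  \end{equation}
\end{theorem}
\begin{proof}
  We may assume that $\gamma<\infty$. Write
  $V\coloneqq|\lown(X)-\theta_*-Z_n(s)|$. Choose finite sets $F_j$ increasing to
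  $\T'$, and points $s_j\in F_j$ converging to $s$. By Lemma~\ref{lem:dense}
  and the continuity of $\est_n(X,\cdot)$, we have
  $|R(F_j)-Z_n(s_j)|\to V$ pointwise. So, on the event $V>u\gamma$, we
  eventually have $|R(F_j)-Z_n(s_j)|>u(\gamma+1/j)$. Lemma~\ref{lem:finite} and
  Fatou's lemma give \eqref{eq:main:relative}.

  Integrating \eqref{eq:main:relative},
  \[
    E(V^2)
    \le\frac{\gamma^2}{n}\int_0^\infty\min\{1,12\exp(-w/2)\}\,\mathrm{d}w
    =\frac{\gamma^2}{n}(2\ln12+2)
    \le\frac{9\gamma^2}{n}.
  \]
  This includes the case $\gamma=0$, where \eqref{eq:main:relative} forces
  $V=0$ almost surely. Now
  \begin{equation}\label{eq:split}
    |\lown(X)-\theta_*|\le|Z_n(s)|+V.
  \end{equation}
  The right hand side has mean at most $\sqrt{\var(Z_n(s))}+3\gamma/\sqrt n$,
  and the infimum over $s\in\T'$ yields \eqref{eq:main:mean}.

  Finally, assume \eqref{eq:onepoint}, and let $v>u\sigma_1$. By
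  \eqref{eq:split} and \eqref{eq:main:relative},
  \begin{align*}
    P\bigl(|\lown(X)-\theta_*|>v+u\gamma\bigr)
    &\le\inf_{s\in\T}P(|Z_n(s)|>v)+12\exp(-nu^2/2)
    \\
    &\le14\exp(-nu^2/2).
  \end{align*}
  Let $v$ decrease to $u\sigma_1$ to obtain \eqref{eq:main:tail}.
\end{proof}

Thus $L=14$ works in both \eqref{eq:tail} and \eqref{eq:mean}. The proof in
\cite{troffaes} takes a point $s$ with $\var(Z_n(s))=\sigma_n^2$ and applies
the Gaussian tail bound to $Z_n(s)$. Whenever that step is valid,
\eqref{eq:onepoint} holds. The condition also holds whenever every $Z_n(t)$ is
Gaussian, or obeys the Gaussian tail bound for its own variance. The minimal
variance need not be attained.

\subsection{Consistency}

For completeness, we recover both consistency results for infinite parameter
sets \cite[Theorems~6 and~10]{troffaes}. In the Glivenko-Cantelli case, the
argument is that of \cite{troffaes}, with a check that
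$\inf_{\T'}\theta=\theta_*$.

\begin{theorem}
  The estimator $\lown(X)$ converges to $\theta_*$ in mean, and hence in
  probability, under either of the following conditions:
  \begin{enumerate}
  \item $\gamma<\infty$, and $\est_n$ is sub-Gaussian for every $n$;
  \item $\{\est(\cdot,t)\colon t\in\T'\}$ is a Glivenko-Cantelli class, that
    is, $E(\sup_{t\in\T'}|Z_n(t)|)\to0$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  In the first case, use \eqref{eq:main:mean}. In the second, let
  $\theta'\coloneqq\inf_{\T'}\theta\ge\theta_*$. By \eqref{eq:envelope},
  $|\lown(X)-\theta'|\le\sup_{t\in\T'}|Z_n(t)|$, so $\lown(X)\to\theta'$ in
  mean. If $t^*$ minimises $\theta$, then
  $E(\lown(X))\le E(\est_n(X,t^*))=\theta_*$. Therefore $\theta'=\theta_*$.
\end{proof}

\subsection{Counterexample}

The increment condition cannot detect an error that is common to all $t$, and
for this reason \eqref{eq:onepoint} cannot be dropped. Let $\T$ be a single
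point, let $\est(x,t)=x$, and let $X_1$ be a Bernoulli variable with mean
$p\in(0,1/2)$. Then \eqref{eq:increment} holds for every $n$, we have
$\gamma=0$, and $\sigma_1\le\sqrt p$. Take $n=1$ and $u=1/(2\sqrt p)$. When
$X_1=1$, the error is $1-p>1/2\ge u\sigma_1$. So \eqref{eq:tail} would imply
\[
  p\le L\exp\left(-\frac1{8p}\right),
\]
which fails for small $p$, whatever the value of $L$.

In fact, some Gaussian tail bound on the individual estimators is always
necessary. If $\est_n$ is sub-Gaussian and satisfies \eqref{eq:tail}, then
\eqref{eq:main:relative} shows that, for every $s\in\T$ and $u>0$,
\[
  P\bigl(|Z_n(s)|>u(\sigma_1+2\gamma)\bigr)\le(L+12)\exp(-nu^2/2).
\]

\section{Comparison with Chaining}
\label{sec:comparison}

The shortest earlier route that we know combines the reduction in
\cite{troffaes} with a chaining argument, such as those in
\cite[Section~2.2]{talagrand2014}, \cite[Section~1.1]{borst},
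\cite[Theorem~1]{chu} or \cite[Appendix~B]{contal}. It bounds the error by
$\sup_t|Z_n(t)|$, fixes approximating points at all levels, and expands each
$Z_n(t)-Z_n(s)$ along a chain of these points. It then constructs one event on
which all links of all chains are small, and sums the failure probabilities
over all levels.

Lemma~\ref{lem:finite} works with the envelope error itself, and only ever
compares two consecutive partitions. The maximum over $a$ in the definition of
$p_k$ makes the induction hypothesis valid for every reference point, so no
choice of points has to be carried from one level to the next. The supremum,
the chains and the global event are therefore not needed, and the series
estimate becomes $2x+3x^2\le3x$. No strength is lost: when $\theta$ is
constant, $R(F)=\min_FZ_n$, and the lemma is the one-sided generic chaining
inequality, with an explicit constant.

The underlying idea remains Talagrand's \cite{talagrand2001,talagrand2014}: a
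deviation of order $2^{k/2}$ pays for a union bound over $2^{2^{k+1}}$ cells.
Unrolling \eqref{eq:recursion} gives back such a union bound over all levels.
Our simplification lies in the structure of the argument, and we do not claim
a new probabilistic principle. Recursion over cells also has a precedent, in
the `super-chaining' inequalities used in the proof of the majorizing measure
theorem \cite{talagrand1987,vanhandel}; see \cite[Eq.~(1.18)]{borst}. Those
inequalities concern expected suprema or metric functionals, whereas
\eqref{eq:recursion} concerns failure probabilities, and so gives the tail
bound directly. Finally, sharper tails than \eqref{eq:tail} are known when
$\Delta(\T')$ is much smaller than $\gamma$ \cite[Theorem~3.2]{dirksen}, and we
have not tried to recover them.

\section{Conclusion}
\label{sec:conclusion}

We derived the sub-Gaussian error bound for lower envelopes of sample means
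from Boole's inequality, one induction, and a passage to the limit. The proof
also explains the two terms in the bound. The Talagrand functional controls
how far the error of the envelope can be from the error of any single
estimator, and for this the increment condition suffices. The minimal standard
deviation accounts for that single estimator, whose tail has to be controlled
separately.

\end{document}
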